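# Rank conditions for linear estimation of dynamic fixed effects logit models with time dummies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines when Kitazawa's moment conditions yield a valid linear estimator of the dynamic fixed effects logit model with time dummies from five periods. Suppose that the lagged outcome used as the instrument is monotonically related to the fixed effect, which is automatic if a sixth period is available. Then the rank condition can be met if and only if state dependence is nonzero and the distance of the fixed effect from one explicit point is not constant. A single system of twelve linear equations works in all these cases, whereas each of the four estimators recommended so far is inconsistent for some normal distribution of the fixed effects. State dependence is also recovered from an eigenvalue of a $2\times2$ matrix odds ratio, at a root-*N* rate that is uniform near zero.

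## 1 INTRODUCTION

Kitazawa (2026) shows that the dynamic fixed effects logit model with time dummies can be estimated linearly from five periods. Products of the parameters are treated as free coefficients, and the earliest outcome serves as an instrument. However, root-*N* consistency rests on a rank condition that is expressed through determinants of sample averages and is not derived from the model. These determinants depend on the distribution of the fixed effects, which the method is meant to leave free. For which distributions is the instrument relevant, and can one linear estimator cover all of them?

We answer both questions under a monotonicity condition on the instrument. Theorem 1 gives a necessary and sufficient condition for any linearization of the moment conditions to have full rank, and exhibits one linearization that has full rank whenever this is possible. Zero state dependence defeats every linearization, so Theorem 2 provides a closed-form estimator and a test of state dependence that remain valid there. Theorem 3 shows that the new linearization is needed. Each of the four estimators recommended by Kitazawa (2026) becomes inconsistent in that paper's Monte Carlo design after a shift in the mean of the fixed effects.

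The moment conditions are due to Kitazawa (2022); see also Honoré and Weidner (2025) and Dano (2023). The global identification results of Honoré and Weidner (2025) use variation in the explanatory variables across individuals, which time dummies lack.¹ Dobronyi, Gu, Kim and Russell (2026) characterize the identified set through a truncated moment problem. To our knowledge, no earlier work derives the rank condition of a linear estimator in this model from primitive assumptions.

Several tools are borrowed. Multiplying polynomial equations by monomials and treating the monomials as unknowns is a classical device of elimination theory (Macaulay, 1916). Our matrix odds ratio has the form of the four-matrix product of Hu and Shum (2012); related spectral arguments appear in Kasahara and Shimotsu (2009) and Higgins and Jochmans (2023). Those arguments need matrices at least as large as the number of latent types, while ours uses $2\times2$ matrices even with a continuum of types.²

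Section 2 presents the estimators and their properties. Section 3 examines the Monte Carlo design analytically, and section 4 concludes. The proofs are in the appendices.

¹ For a time trend and one initial state, section 2.1.3 of their December 2021 version shows that there are at most two roots, and notes a singularity when both parameters are zero. Dano, Honoré and Weidner (2026) give sufficient conditions for identification in the multinomial model.

² Lemma 1 is a standard argument for Chebyshev systems (Karlin and Studden, 1966). Lemma 2 is akin to Markov's monotonicity theorem for zeros of orthogonal polynomials, and appendix G uses a version of Heine's formula (see Szegő, 1975). The versions needed are proved here.

## 2 LINEAR MOMENT CONDITIONS AND THEIR RANK

Individuals $i=1,\dots,N$ are independent and identically distributed, $T$ is fixed, and $N\to\infty$. We omit the subscript $i$ and use the periods $t-3,\dots,t+1$, where $4\le t\le T-1$.

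### 2.1 Model and instrument

With $\Lambda(z)=e^z/(1+e^z)$, the model is
$$\Pr(y_s=1\mid \eta,y_1,\dots,y_{s-1})=\Lambda(\eta+\gamma y_{s-1}+TD_s),\qquad 2\le s\le T,$$
where $\eta$ is a real-valued fixed effect. The original parameters are $\theta=(\gamma,\Delta TD_t,\Delta TD_{t+1})$, where $\Delta TD_s=TD_s-TD_{s-1}$. Put
$$c=e^{\gamma},\qquad u=e^{\Delta TD_t},\qquad v=e^{\Delta TD_{t+1}}.$$

Let $[001]$ be the indicator of $(y_{t-1},y_t,y_{t+1})=(0,0,1)$, and similarly for other patterns. Define
$$\begin{aligned}
\Theta&=\big([001]+[010]+[011],\ -[001],\ -[100],\ -[101]\big),\\
\Xi&=\big(-[100]-[101]-[110],\ [110],\ [011],\ [010]\big).
\end{aligned}$$
The moment functions of Kitazawa (2026) are
$$\begin{aligned}
\iota&=(1-y_{t-2})\,\Theta\cdot(1,\alpha_b,\alpha_c,\alpha_d),&
\iota^*&=y_{t-2}\,\Theta\cdot(1,\alpha_b,\alpha_g,\alpha_a),\\
\kappa^*&=(1-y_{t-2})\,\Xi\cdot(\alpha_a,\alpha_c,\alpha_f,1),&
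\kappa&=y_{t-2}\,\Xi\cdot(\alpha_e,\alpha_g,\alpha_f,1),
\end{aligned}$$
with transformed parameters
$$(\alpha_a,\dots,\alpha_g)=\big(u,\ 1/v,\ uv,\ uc,\ u/c,\ 1/(vc),\ uv/c\big).$$
At the true value, $m(\theta)=(\iota,\iota^*,\kappa,\kappa^*)'$ satisfies
$$\mathrm E[m(\theta)\mid y_1,\dots,y_{t-2}]=0.\tag{1}$$

The four recommended estimators use the instruments $(1,y_{t-3})$ and solve six equations in six transformed parameters. The *A*–(3+7) estimator uses $\iota,\iota^*,\kappa^*$, and the *A*–(1+5) estimator uses $\iota^*,\kappa,\kappa^*$. The *B*–(1+5) and *B*–(3+7) estimators are these two applied to the outcomes $1-y_s$, which follow the same model with fixed effect $-\eta-\gamma$ and dummies $-TD_s$.

The instrument works by shifting the distribution of $\eta$ given $y_{t-2}$. The shift is measured by
$$\rho(\eta)=\frac{\Pr(y_{t-3}=1,\,y_{t-2}=0\mid\eta)}{\Pr(y_{t-3}=0,\,y_{t-2}=0\mid\eta)}.$$

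**Condition M.** Some version of $\rho$ is positive, finite and strictly monotone on $\mathbb R$.

Some restriction is unavoidable, because the two instruments give proportional equations when $\rho$ is constant. Condition M holds in the following cases (see appendix F).

**Proposition 1.** *Condition M holds*

*(a) within each subsample defined by $y_{t-4}$, if $t\ge5$, for every initial condition and all parameter values;*

*(b) if, given $\eta$, $y_{t-3}$ has the stationary distribution of the model with a constant time effect;*

*(c) if $\Pr(y_1=1\mid\eta)=\Lambda(\eta+TD_1)$ and either $t=4$ or $\gamma\ge-2.8$.*

With six observed periods, therefore, our results apply within each subsample without any monotonicity assumption.

### 2.2 Linear estimator with a verified rank condition

A *linearization* is an identity
$$Z(y_1,\dots,y_{t-2};\theta)\,m(\theta)=X\alpha(\theta)-Y\qquad\text{for all }\theta .$$
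Here $X$ and $Y$ are functions of the data, the matrix $Z$ and the vector $\alpha$ are smooth in $\theta$, and $\theta$ is recovered from $\alpha(\theta)$ by a smooth map. Its *rank condition* is that $\mathrm E[X]$ has full column rank. All the *A* and *B* estimators come from linearizations.

We add three rescaled copies of $\iota$ and $\iota^*$ to the *A*–(3+7) system:

| Row | Function | Linear form |
|---|---|---|
| 1 | $\iota$ | $(1-y_{t-2})\,\Theta\cdot(1,\alpha_b,\alpha_c,\alpha_d)$ |
| 2 | $\iota^*$ | $y_{t-2}\,\Theta\cdot(1,\alpha_b,\alpha_g,\alpha_a)$ |
| 3 | $\kappa^*$ | $(1-y_{t-2})\,\Xi\cdot(\alpha_a,\alpha_c,\alpha_f,1)$ |
| 4 | $\iota/v$ | $(1-y_{t-2})\,\Theta\cdot(\alpha_b,\alpha_1,\alpha_a,\alpha_2)$ |
| 5 | $c\,\iota^*/v$ | $y_{t-2}\,\Theta\cdot(\alpha_3,\alpha_4,\alpha_a,\alpha_2)$ |
| 6 | $c\,\iota/v$ | $(1-y_{t-2})\,\Theta\cdot(\alpha_3,\alpha_4,\alpha_d,\alpha_5)$ |

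The new transformed parameters are
$$(\alpha_1,\dots,\alpha_5)=(1/v^2,\ uc/v,\ c/v,\ c/v^2,\ uc^2/v).$$
Rows 4–6 are redundant as nonlinear conditions, but they impose new restrictions once the $\alpha$'s are treated as free.

With the instruments $(1,y_{t-3})$, we obtain twelve conditions $\mathrm E[X\alpha-Y]=0$ in eleven unknowns. Writing bars for sample averages, we define the *D estimator* by
$$\hat\alpha=(\bar X'\bar X)^{-1}\bar X'\bar Y,\qquad 
\hat\theta=\big(\log(\hat\alpha_d/\hat\alpha_a),\ \log\hat\alpha_a,\ -\log\hat\alpha_b\big).$$
Finally, put
$$\eta^*=-\tfrac12(\gamma+TD_t+TD_{t+1}).$$

**Theorem 1.** *Under Condition M, the following are equivalent.*

*(i) $\gamma\ne0$, and $|\eta-\eta^*|$ is not almost surely constant.*

*(ii) The D estimator satisfies the rank condition.*

*(iii) Some linearization satisfies the rank condition.*

*(iv) The true $\theta$ is the only solution of (1), and the Jacobian of (1) has rank three there.*

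The proof is in appendix D. For $\gamma\neq0$, condition (i) holds for every distribution with at least three support points. It excludes only point masses and two-point supports centered at $\eta^*$. By (iv), the D estimator is valid in every case where nonlinear GMM based on (1) is globally and first-order identified.

Under (i), $\hat\theta$ is a smooth function of averages of bounded variables, so it is root-*N* consistent and asymptotically normal. The asymptotic variance of $\hat\alpha$ is $J\Omega J'$, where $J=(\mathrm E[X]'\mathrm E[X])^{-1}\mathrm E[X]'$ and $\Omega=\mathrm{Var}(X\alpha-Y)$. The matrix $\Omega$ is singular, but it need not be inverted.

### 2.3 Matrix odds ratio

Theorem 1 rules out linear estimation of $\theta$ from (1) at $\gamma=0$, which is often the hypothesis of interest. Nevertheless, $\gamma$ itself has a closed form that is valid there.

For $k,l\in\{0,1\}$, let $P_{kl}$ be a $2\times2$ table of joint probabilities on the event $(y_{t-2},y_{t-1})=(k,l)$. Its rows correspond to $y_{t-3}=0,1$. Its columns correspond to the following events:

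| | First column | Second column |
|---|---|---|
| $l=0$ | $y_t=1$ | $(y_t,y_{t+1})=(0,1)$ |
| $l=1$ | $(y_t,y_{t+1})=(0,0)$ | $(y_t,y_{t+1})=(0,1)$ |

Define
$$R=P_{01}^{-1}P_{00}P_{10}^{-1}P_{11}.$$
This is the usual odds ratio between $y_{t-2}$ and $y_{t-1}$, with each probability replaced by a table. Let $\hat R$ be its sample analog. Take the logarithms of the moduli of the two eigenvalues of $\hat R$, and let $\hat\gamma_R$ be the one farther from zero.

**Theorem 2.** *Suppose that Condition M holds and $\eta$ is nondegenerate.*

*(a) The four tables are invertible. If $\gamma=0$ or $\eta$ has two support points, then $R=e^\gamma I$. Otherwise the eigenvalues of $R$ are $e^\gamma$ and $e^{\gamma^\dagger}$, where*
$$-\Lambda(|\gamma|)<\gamma^\dagger/\gamma<1.\tag{2}$$

*(b) For each $B>0$, $\hat\gamma_R-\gamma=O_p(N^{-1/2})$ uniformly over such designs with $|\gamma|\le B$, $|\Delta TD_{t+1}|\le B$ and all $|\det P_{kl}|\ge1/B$. If $\gamma\ne0$ and $\eta$ has at least three support points, $\hat\gamma_R$ is asymptotically normal.*

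*(c) Write the counts in a table as $\begin{pmatrix}n_1&n_2\\ n_3&n_4\end{pmatrix}$, and let $\hat V$ be the sum over the four tables of*
$$\frac{n_1n_4(n_1+n_4)+n_2n_3(n_2+n_3)}{(n_1n_4-n_2n_3)^2}.$$
*Then $\log|\det\hat R|/\sqrt{\hat V}$ is asymptotically standard normal if $\gamma=0$. Otherwise it diverges in probability with the sign of $\gamma$.*

The proof is in appendix E. Part (c) gives a test of no state dependence that is consistent against every $\gamma\neq0$ and requires no estimate of the time dummies. Halliday (2007) gives a different test that allows time-varying transition probabilities.

## 3 THE MONTE CARLO DESIGN

Kitazawa (2026) generates data with
$$\Pr(y_1=1\mid\eta)=\Lambda(\eta+TD_1),\qquad \eta\sim\mathrm N(\mu,\sigma^2),\tag{3}$$
and $\mu=0$. We let $\mu$ vary. This amounts to adding a constant to all the time dummies, and it leaves $\theta$ unchanged.

**Theorem 3.** *In design (3), fix any time dummies, any $\sigma>0$ and any $\gamma\ne0$, with $\gamma\ge-2.8$ if $t>4$. For each of the estimators A–(3+7), A–(1+5), B–(1+5) and B–(3+7), there is a mean $\mu$ at which its rank condition fails and its estimates of $\Delta TD_t$ and $\Delta TD_{t+1}$ are inconsistent. This mean can be chosen to converge to $\eta^*$ as $\sigma\to0$. The D estimator satisfies the rank condition for every $\mu$.*

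The proof, in appendix G, shows that the criterion for singularity changes sign as $\mu$ increases. The theorem covers the parameter values of the time dummy experiments in Kitazawa (2026), for which $t=7$ and $\eta^*=-0.85$. It does not contradict the simulations reported there at $\mu=0$.

## 4 DISCUSSION AND CONCLUSION

Kitazawa (2026) singles out $(\gamma,\Delta TD_{t+1})=(0,0)$ as the point where the moment functions become linearly dependent, and otherwise assumes the rank condition. The exceptional set is considerably larger. That point solves the moment conditions whenever the true $\gamma$ is zero, whatever the true last dummy may be. The recommended estimators also fail for ordinary normal distributions with $\gamma\ne0$. The D estimator removes all failures caused by linearization, and the matrix odds ratio handles $\gamma$ at and near zero.

These results have limits. Theorem 1 concerns the moment conditions (1), so failure of (i) does not imply that the full model is unidentified. We do not claim that Condition M is the weakest possible. We report no simulations, and full rank does not guarantee precision: the D system approaches singularity as $\gamma$ or the dispersion of $\eta$ approaches zero.

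**Postscript 1:** The D estimator and the matrix odds ratio also apply to the model with time trends, as the case $u=v$. Necessity of (i) is not claimed for estimators that impose this restriction, such as the *C* estimator of Kitazawa (2026).

**Postscript 2:** The matrix $R$ also identifies state dependence when its coefficient $\gamma_s$ varies freely over time. Under the assumptions of Theorem 2, $e^{\gamma_{t-1}}$ is the only eigenvalue of $R$ that has an eigenvector with positive entries (see appendix E).

## APPENDICES

Condition M is maintained in appendices A–E.

### A Reduction to polynomials

Let $x=\exp(\eta+TD_t)$ have distribution $F$, and regard $\rho$ as a function of $x$. Given $\eta$ and $y_{t-2}=k$, the odds in periods $t-1$, $t$ and $t+1$ are $c^kx/u$, $c^{y_{t-1}}x$ and $c^{y_t}vx$.

For $f\in\mathbb R^4$, modify a moment function by multiplying its four true coefficients by $f_1,\dots,f_4$. Define
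$$\begin{aligned}
L_f&=f_1(1+v+vx)-f_2,\qquad M_f=v(f_3+f_4cx),\\
H_f&=(1+cx)L_f-(1+x)M_f,\\
\tilde H_f&=(1+cx)(f_3x+f_4)-(1+x)\{f_1(1+cx+cvx)-f_2cvx\}.
\end{aligned}$$
The map $f\mapsto(L_f,M_f)$ is a bijection onto pairs of polynomials of degree at most one.

Condition on $\eta$ and on a history ending in $y_{t-2}=k$. Multiplying transition probabilities shows that the modified $\iota$ (for $k=0$) or $\iota^*$ (for $k=1$) has expectation
$$\frac{x\,H_f(x)}{(1+c^kx/u)(1+x)(1+cx)(1+vx)}.\tag{4}$$
For $\kappa^*$ ($k=0$) and $\kappa$ ($k=1$), replace $H_f$ by $\tilde H_f$ and the last factor of the denominator by $1+cvx$. Both polynomials vanish identically at $f=\mathbf 1=(1,1,1,1)$, which confirms (1).

The probability $\Pr(y_{t-3}=j,y_{t-2}=k\mid\eta)$ is a positive constant times $\rho^jx^k\Pr(y_{t-3}=y_{t-2}=0\mid\eta)$. We therefore put
$$S(x)=\frac{x(u+x)}{u+cx},\qquad 
dG_0=\frac{x\Pr(y_{t-3}=y_{t-2}=0\mid\eta)\,dF}{(u+x)(1+x)(1+cx)(1+vx)},$$
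$$dG_1=S\,dG_0,\qquad dG_2=\frac{1+vx}{1+cvx}\,dG_0,\qquad dG_3=S\,dG_2 .$$
These measures have the same support as $F$. They integrate $x^n$ and $x^n\rho$ for $n=0,1,2$, because (4) is bounded with any quadratic in place of $H_f$.

Call a function $\phi$ *null for* $G_j$ if $\int\phi\,dG_j=\int\phi\rho\,dG_j=0$. The modified $\iota$ and $\iota^*$ are orthogonal to $(1,y_{t-3})$ exactly when $H_f$ is null for $G_0$ and $G_1$, respectively. The same holds for $\kappa^*$ and $\kappa$ with $\tilde H_f$, $G_2$ and $G_3$.

For $k=0,1$, let $\mathcal N_k=\{f:H_f\text{ is null for }G_k\}$. By the definition of the tables,
$$f\in\mathcal N_k\iff P_{k0}\begin{pmatrix}f_1\\ f_1-f_2/v\end{pmatrix}=uc^{-k}P_{k1}\begin{pmatrix}vf_3\\ cf_4\end{pmatrix}.\tag{5}$$

**Lemma 1.** *Let $\eta$ be nondegenerate.*

*(a) A continuous null function with at most one sign change on $(0,\infty)$ vanishes on the support of $F$.*

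*(b) The null polynomials for $G_j$ of degree at most two are the multiples of one monic quadratic $Q_j$, which has two distinct positive zeros. If $F$ has two support points, these are its zeros.*

*(c) Each $P_{kl}$ is invertible, and $\dim\mathcal N_k=2$.*

*Proof.* (a) This is immediate if $\phi$ has no sign change. If it changes sign at $x_0$, then $\phi\cdot(\rho-\rho(x_0))$ has constant sign and zero integral. Strict monotonicity of $\rho$ and $\phi(x_0)=0$ give $\phi=0$ almost everywhere, and hence on the support.

(b) Two linear conditions on a three-dimensional space have a nonzero solution. By (a), no nonzero solution has degree below two, so the solution space is a line. By (a) again, $Q_j$ either changes sign twice or vanishes on the support. In both cases it has two distinct positive zeros. With two support points, the quadratic vanishing at both is null.

(c) By (5), a vector in the kernel of $P_{k0}$ or $P_{k1}$ gives a null polynomial $(1+cx)L_f$ or $(1+x)M_f$. This has a negative zero, so it vanishes identically by (b). The dimension follows from (5). ∎

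### B On zeros of the null quadratics

In this appendix, $F$ has at least three support points. For $k=0,1$, write $Q_k=(x-a_k)(x-b_k)$ with $0<a_k<b_k$. Put $\bar c=e^{|\gamma|}$.

**Lemma 2.** *We have $a_0<a_1$, $b_0<b_1$ and $a_1\le(1+\bar c)\,b_0$.*

*Proof.* For every real $K$, the function $SQ_1-KQ_0$ is null for $G_0$. If $K>0$, its numerator
$$x(u+x)Q_1-K(u+cx)Q_0$$
is a monic quartic that is negative at zero, so it has a negative zero. If it also had a multiple positive zero, it would have at most two distinct positive zeros and at most one sign change on $(0,\infty)$. This contradicts Lemma 1(a). Thus no $K>0$ produces a multiple positive zero.

Put $\psi=SQ_1/Q_0$. Each of the following cases would produce such a zero.

- If $a_1<a_0$, then $\psi$ is positive on $(0,a_1)$ and tends to zero at both ends. Take $K$ to be its maximum there.
- If $b_1<b_0$, then $\psi$ is positive on $(b_0,\infty)$ and tends to infinity at both ends. Take $K$ to be its minimum there.
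- If $a_1=a_0$ or $b_1=b_0$, cancel the common factor in $\psi$. Its value $K$ at the common zero is positive, and $Q_0(\psi-K)$ has a multiple zero there.

This proves the first two inequalities.

Suppose next that $a_1>(1+\bar c)b_0$. Let $h=\inf_{x>0}S(x)/x$, so that $h\le S(x)/x\le\bar c\,h$. On $(a_0,b_0)$,
$$|\psi|\ge h\,\frac{x}{x-a_0}\,\frac{a_1-x}{b_0-x}\,(b_1-x)\ge h\,\frac{a_1}{b_0}\,(b_1-b_0).$$
On $(a_1,b_1)$,
$$|\psi|\le\bar c\,h\,\frac{x}{x-b_0}\,\frac{x-a_1}{x-a_0}\,(b_1-x)\le\bar c\,h\,\frac{a_1}{a_1-b_0}\,(b_1-b_0).$$
The first bound exceeds the second. For $K$ strictly between them, $SQ_1+KQ_0$ is positive on both intervals. Elsewhere on $(0,\infty)$, both quadratics are nonnegative and they have no common zero. We obtain a strictly positive null function, which is impossible. ∎

For $z\ge0$, let $\Phi(z)=Q_1(-z)/Q_0(-z)$. For $z>0$,
$$-\frac{d\log\Phi}{d\log z}=\frac z{z+a_0}+\frac z{z+b_0}-\frac z{z+a_1}-\frac z{z+b_1}.$$
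This is positive by Lemma 2, so $\Phi$ decreases strictly from $\Phi(0)$ to $1$. The first and last terms sum to less than one. The middle two sum to at most
$$\frac{z}{z+b_0}\cdot\frac{\bar c\,b_0}{z+(1+\bar c)b_0}<\Lambda(|\gamma|).$$
For $\gamma\ne0$, define $\lambda=\Phi(1/c)/\Phi(1)$. The mean value theorem gives
$$0<\frac{\log\lambda}{\gamma}<1+\Lambda(|\gamma|).\tag{6}$$
In particular, $\lambda>0$ and $\lambda\ne1$.

**Lemma 3.** *If $\gamma\ne0$, there is $g\in\mathbb R^4$ with $0<g_1<g_2$ and $g_3<0<g_4$ such that*
$$\mathcal N_0=\operatorname{span}\{\mathbf 1,g\},\qquad \mathcal N_1=\operatorname{span}\{\mathbf 1,g^\lambda\},\qquad g^\lambda=(g_1,g_2,\lambda g_3,\lambda g_4).$$

*Proof.* Define $g$ by
$$(1+cx)L_g=\Phi(1/c)\,Q_0-Q_1,\qquad (1+x)M_g=\Phi(1)\,Q_0-Q_1 .$$
This is possible because the right sides vanish at $-1/c$ and $-1$, respectively. Then
$$H_g=(\lambda-1)\Phi(1)\,Q_0,\qquad H_{g^\lambda}=(\lambda-1)\,Q_1,$$
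so $g\in\mathcal N_0$ and $g^\lambda\in\mathcal N_1$.

For $z>0$ we have $1<\Phi(z)<\Phi(0)$. Hence $\Phi(z)Q_0-Q_1$ has a positive leading coefficient and a negative constant term. For $L_g$, this says $g_1>0$ and $(1+v)g_1<g_2$. For $M_g$, it says $g_4>0>g_3$. Neither $g$ nor $g^\lambda$ is a multiple of $\mathbf 1$, so Lemma 1(c) completes the proof. ∎

### C On singularity of the A estimators

Let $\gamma\ne0$ and let $\eta$ be nondegenerate. For $j=0,\dots,3$, put
$$\pi_j=Q_j(0)>0,\qquad r_j=\frac{Q_j(-1)}{c-1}\ne0,\qquad \nu_j=(1+v)\pi_j+r_j-\frac1c .$$

Divide a vector in the kernel of $\mathrm E[X]$ entrywise by the true $\alpha$, and call the result $\delta$. Each moment function then gives a vector $f$ of entries of $\delta$, with zero in the position of the constant coefficient. By Lemma 1(b), the corresponding $H_f$ or $\tilde H_f$ must equal $\tau_jQ_j$ for a scalar $\tau_j$. Comparing values at $0$ and $-1$ and leading coefficients, this is equivalent to
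$$\begin{aligned}
\iota:&\quad(\delta_b,\delta_c,\delta_d)=\tau_0\big(r_0,\ -(\pi_0+r_0)/v,\ -1/(vc)\big),\\
\iota^*:&\quad(\delta_b,\delta_g,\delta_a)=\tau_1\big(r_1,\ -(\pi_1+r_1)/v,\ -1/(vc)\big),\\
\kappa^*:&\quad(\delta_a,\delta_c,\delta_f)=\tau_2\big(-\pi_2,\ -\nu_2/v,\ r_2\big),\\
\kappa:&\quad(\delta_e,\delta_g,\delta_f)=\tau_3\big(-\pi_3,\ -\nu_3/v,\ r_3\big).
\end{aligned}\tag{7}$$
Equating repeated entries shows that *A*–(3+7) is singular exactly when $\mathcal D_1=0$, and *A*–(1+5) exactly when $\mathcal D_2=0$, where
$$\mathcal D_1=vc\,\pi_2(\pi_0+r_0)\frac{r_1}{r_0}-\nu_2,\qquad 
\mathcal D_2=vc\,\pi_2(\pi_1+r_1)-\nu_3\frac{r_2}{r_3}.\tag{8}$$
In either singular case, the kernel is a line parametrized by $\tau_2$. On this line,
$$\delta_a=-\pi_2\tau_2,\qquad \delta_b=vc\,\pi_2r_1\tau_2.\tag{9}$$

If all four $Q_j$ equal the same monic quadratic $Q$, then (8) factors as
$$\mathcal D_1=\mathcal D_2=(vc\,\pi-1)\Big(\pi+r-\frac1c\Big)=\big(vc\,Q(0)-1\big)\,\frac{c\,Q(-1/c)}{c-1}.\tag{10}$$

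### D Proof of Theorem 1

**(i) implies (ii), with at least three support points.** Take a vector in the kernel of $\mathrm E[X]$ for the D estimator, and define $\delta$ as in appendix C. Apply Lemma 3 to rows 1, 2, 4, 5 and 6.

Rows 1 and 2 share their first two entries, as do rows 5 and 6. Rows 4 and 5 share their last two. Since $g_1\ne g_2$ and $g_3\ne g_4$, there are scalars $p,q,p',q'$ with
$$\begin{aligned}
(0,\delta_b,\delta_c,\delta_d)&=p\mathbf 1+q\,g,\\
(0,\delta_b,\delta_g,\delta_a)&=p\mathbf 1+q\,g^\lambda,\\
(\delta_b,\delta_1,\delta_a,\delta_2)&=p'\mathbf 1+\lambda q'g,\\
(\delta_3,\delta_4,\delta_a,\delta_2)&=p'\mathbf 1+q'g^\lambda,\\
(\delta_3,\delta_4,\delta_d,\delta_5)&=p'\mathbf 1+q'g.
\end{aligned}$$
Comparing the expressions for $\delta_a$, $\delta_d$ and $\delta_b$ gives
$$p+\lambda qg_4=p'+\lambda q'g_3,\qquad p+qg_4=p'+q'g_3,\qquad p+qg_2=p'+\lambda q'g_1 .$$
Because $\lambda\ne1$, the first two equations give $qg_4=q'g_3$ and $p=p'$. The third then gives $qg_2=\lambda q'g_1$.

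By the signs in Lemma 3, $q$ is both a negative and a positive multiple of $q'$. Hence $q=q'=0$, and the first entry of row 1 gives $p=p'=0$. The only remaining entry is $\delta_f$. It vanishes by row 3, since $\mathrm E[(1-y_{t-2})[011]]>0$.

**(i) implies (ii), with two support points $\eta_1,\eta_2$.** All $Q_j$ equal the same $Q$ by Lemma 1(b), and
$$vc\,Q(0)=\exp(\eta_1+\eta_2-2\eta^*)\ne1 .$$
By (10), rows 1–3 force $\delta_a,\delta_b,\delta_c,\delta_d,\delta_f,\delta_g$ to vanish.

Row 4 now has $f=(0,\delta_1,0,\delta_2)$. Apply the first line of (7) to it. Since $(c-1)(\pi+r)=c\,Q(0)+Q(-1)-Q(0)>0$, the zero third entry forces $\delta_1=\delta_2=0$. By (5) and Lemma 1(c), row 5 then gives $\delta_3=\delta_4=0$, and row 6 gives $\delta_5=0$.

**(ii) implies (iii).** The D system is a linearization.

**(iii) implies (iv).** Any solution $\theta'$ of (1) satisfies $\mathrm E[X]\alpha(\theta')=\mathrm E[Y]$. Hence $\alpha(\theta')=\alpha(\theta)$ and $\theta'=\theta$.

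Suppose that the Jacobian of (1) vanishes in a direction $h$. Then
$$\mathrm E[X]\,\partial_h\alpha=\mathrm E[(\partial_hZ)\,m]+\mathrm E[Z\,\partial_hm]=0 .$$
Thus $\partial_h\alpha=0$, and $h=0$ because $\alpha$ has a smooth left inverse.

**(iv) implies (i).** Suppose that (i) fails, and put
$$w=1/x+cvx=2\sqrt{cv}\,\cosh(\eta-\eta^*).$$
Either $c=1$ or $w$ is almost surely constant. Consider the parameter values $(c,Uu,Vv)$ in place of $(c,u,v)$. They correspond to $f=(1,1/V,UV,U)$ in $\iota,\iota^*$, and to $f=(U,UV,1/V,1)$ in $\kappa,\kappa^*$.

If $v\ne1$, take $V=1/v$. Both $H_f$ and $\tilde H_f$ become
$$(1+cx)(1+vx)-U(1+x)(1+cvx).$$
This vanishes almost surely for the positive constant $U=(w+c+v)/(w+1+cv)$. By (4), equation (1) has a second solution.

If $v=1$, differentiate along $(\log U,\log V)=\epsilon(d,1)$ at $\epsilon=0$. Both polynomials have derivative
$$(c-1)x-d(1+x)(1+cx).$$
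This vanishes almost surely for the constant $d=(c-1)/(w+1+c)$, so the Jacobian has rank below three. ∎

### E Proof of Theorem 2

**(a)** Invertibility is Lemma 1(c). Suppose that $f\in\mathcal N_0$ and $(f_1,f_2,\ell f_3,\ell f_4)\in\mathcal N_1$ for some $\ell>0$. Then (5) gives
$$R\begin{pmatrix}vf_3\\ cf_4\end{pmatrix}=\frac c\ell\begin{pmatrix}vf_3\\ cf_4\end{pmatrix}.\tag{11}$$
Taking $f=\mathbf 1$ and $\ell=1$ shows that $c$ is an eigenvalue with eigenvector $(v,c)'$.

If $c=1$ or $F$ has two support points, then for every $M_f$ there is an $L_f$ that makes $H_f$ vanish on the support. Use $L_f=M_f$ in the first case and linear interpolation in the second. Hence (11) holds with $\ell=1$ for all $(f_3,f_4)$, and $R=cI$.

Otherwise, take $f=g$ and $\ell=\lambda$ from Lemma 3. The second eigenvalue is $c/\lambda$, and its eigenvector has entries of opposite signs. Since $\gamma^\dagger=\gamma-\log\lambda$, inequality (2) follows from (6).

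**(b)** Set $\gamma^\dagger=\gamma$ when $R=cI$. On the stated class, $\|\hat R-R\|=O_p(N^{-1/2})$ uniformly.

By the proof of (a), $R$ always has an eigenbasis consisting of $(v,c)'$ and a vector with entries of opposite signs. The angle between the two lines is bounded below in terms of $B$. Thus the matrix $E$ of normalized eigenvectors has a bounded condition number.

The theorem of Bauer and Fike (1960) states that every eigenvalue of $\hat R$ lies within $\|E\|\|E^{-1}\|\|\hat R-R\|$ of an eigenvalue of $R$. Apply it to one eigenvalue, and use the trace to match the other. The two log moduli are then within $\epsilon=O_p(N^{-1/2})$ of $\gamma$ and $\gamma^\dagger$, uniformly.

If the one matched to $\gamma^\dagger$ is selected, then $|\gamma^\dagger|\ge|\gamma|-2\epsilon$. When $\gamma\gamma^\dagger\ge0$, this gives $|\gamma^\dagger-\gamma|\le2\epsilon$. Otherwise (2) gives $(1-\Lambda(B))|\gamma|\le2\epsilon$, so that
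$$|\gamma^\dagger-\gamma|\le2|\gamma|\le4(1+e^B)\epsilon .$$
This proves the uniform rate.

When (2) applies, $e^\gamma$ is a simple eigenvalue and is selected with probability tending to one. The delta method gives asymptotic normality.

**(c)** By (a), $\log\det R=\gamma+\gamma^\dagger$ is zero if $\gamma=0$ and otherwise has the sign of $\gamma$. It is a signed sum of the four terms $\log|\det P_{kl}|$, and it is homogeneous of degree zero in the probabilities $p_j$ of sixteen disjoint events. Its multinomial delta-method variance is therefore
$$\sum_jp_j\left(\frac{\partial\log\det R}{\partial p_j}\right)^2>0 .$$
The sample analog of this expression is $N\hat V$, and the claim follows. ∎

**Time-varying state dependence.** The tables do not involve the transition from $y_t=1$, so $\gamma_{t+1}$ plays no role. The coefficient $\gamma_{t-2}$ enters only through $\rho$ and positive constants. Replace $c$ by $e^{\gamma_{t-1}}$ in $S$ and in the factors $c^{\pm k}$ of (4) and (5), and by $e^{\gamma_t}$ elsewhere.

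The proofs of Lemma 1 for $G_0$ and $G_1$, of the first two inequalities of Lemma 2, and of Lemma 3 are unchanged. Strict monotonicity of $\Phi$ still gives $\lambda\neq1$ when $\gamma_t\neq0$. Hence $e^{\gamma_{t-1}}$ has the positive eigenvector $(v,e^{\gamma_t})'$. Either $R$ is a multiple of the identity, or its other eigenvector has entries of opposite signs. This proves Postscript 2.

### F Proof of Proposition 1

Let $d(z)=\Lambda(z+\gamma)-\Lambda(z)$. It has the sign of $\gamma$, and $|d|\le\bar d=\tanh(|\gamma|/4)<1$. Let $o_s(\eta)$ be the log odds of $y_s=1$ given $\eta$, and put
$$\ell_s=o_s+\log\frac{1+e^{\eta+TD_{s+1}}}{1+e^{\eta+\gamma+TD_{s+1}}}.$$
Then $\log\rho=\ell_{t-3}$ and $\ell_s'=o_s'-d(\eta+TD_{s+1})$.

**(a)** Given $y_{t-4}$, we have $o_{t-3}'=1$, so $\ell_{t-3}'\ge1-\bar d$.

**(b)** With a constant time effect $TD_0$, the stationary odds are $\Lambda(\eta+TD_0)/\{1-\Lambda(\eta+\gamma+TD_0)\}$. Hence
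$$\ell_{t-3}'=1+d(\eta+TD_0)-d(\eta+TD_{t-2})\ge1-\bar d .$$

**(c)** Summing over $y_s$ gives
$$o_{s+1}=\eta+TD_{s+1}+\log\frac{1+e^{\gamma+\ell_s}}{1+e^{\ell_s}}.$$
Therefore
$$\ell_1'=1-d(\eta+TD_2),\qquad \ell_{s+1}'=1-d(\eta+TD_{s+2})+d(\ell_s)\,\ell_s'.$$
The first equation settles $t=4$. If $\gamma\ge0$, induction gives $1-\bar d\le\ell_s'\le1/(1-\bar d)$. If $-2.8\le\gamma<0$, then $\bar d<0.61$, and induction gives $0<1-\bar d-\bar d^2\le\ell_s'\le1+\bar d$. In each case, $(\log\rho)'$ lies between two positive constants. ∎

### G Proof of Theorem 3

The claim for the D estimator follows from Proposition 1(c) and Theorem 1. Replacing $y_s$ by $1-y_s$ preserves the class of designs (3) and reverses the sign of $\mu-\eta^*$. It therefore suffices to treat the two *A* estimators.

**Size of the coefficients of $Q_j$.** Consider the determinant with rows
$$(1,x,x^2),\qquad \int(1,\xi,\xi^2)\,dG_j(\xi),\qquad \int(1,\xi,\xi^2)\rho(\xi)\,dG_j(\xi).$$
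As a polynomial in $x$, it is null for $G_j$. Expanding by the Vandermonde formula and symmetrizing gives
$$Q_j(x)=\mathrm E_j[(x-\xi)(x-\xi')],$$
where $(\xi,\xi')$ has law proportional to $(\xi-\xi')(\rho(\xi)-\rho(\xi'))\,dG_j(\xi)\,dG_j(\xi')$.

Write $\xi=\exp(TD_t+\mu+\sigma\zeta)$, and similarly for $\xi'$. The density $dG_j/dF$ is a ratio of polynomials in $x$ with nonnegative coefficients, so its logarithm has a bounded derivative in $\eta$. By appendix F, $(\log\rho)'$ lies between positive constants. The mean value theorem then shows that $(\zeta,\zeta')$ has density proportional to
$$(\zeta-\zeta')^2e^{-(\zeta^2+\zeta'^2)/2}\,\omega(\zeta,\zeta'),\qquad |\log\omega|\le C(1+\sigma|\zeta|+\sigma|\zeta'|),\tag{12}$$
where $C$ does not depend on $\mu$ or $\sigma$.

Fix $\sigma$. By (12), $\mathrm E_j[\xi+\xi']/e^{\mu}$ and $\pi_j/e^{2\mu}$ are bounded above and away from zero. They are continuous in $\mu$ by dominated convergence.

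**Change of sign.** We have $(c-1)r_j=1+\mathrm E_j[\xi+\xi']+\pi_j$. As $\mu\to-\infty$, it follows that $\pi_j\to0$, $(c-1)r_j\to1$ and $(c-1)\nu_j\to1/c$. By (8),
$$(c-1)\mathcal D_n\to-1/c<0,\qquad n=1,2.$$
As $\mu\to+\infty$, we have $(c-1)r_j/\pi_j\to1$ and $\nu_j=O(e^{2\mu})$. Hence
$$\frac{(c-1)\mathcal D_n}{\pi_1\pi_2}\to vc^2>0,\qquad n=1,2.$$
Each $\mathcal D_n$ therefore vanishes at some $\mu$.

For fixed $\mu$, (12) also gives $Q_j\to(x-e^{TD_t+\mu})^2$ as $\sigma\to0$. By (10), the limit of $(c-1)\mathcal D_n$ has the sign of $\mu-\eta^*$. Thus any given neighborhood of $\eta^*$ contains a zero of $\mathcal D_n$ for all sufficiently small $\sigma$.

**Inconsistency.** Fix a singular $\mu$, and suppose that $\hat\alpha_a$ or $\hat\alpha_b$ is consistent. The estimator solves $\bar X\hat\alpha=\bar Y$, so
$$\mathrm E[X](\hat\alpha-\alpha)=-(\bar X\alpha-\bar Y)-(\bar X-\mathrm E[X])(\hat\alpha-\alpha).\tag{13}$$
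The right side is $O_p(N^{-1/2})(1+\|\hat\alpha-\alpha\|)$. By (9), the consistent coordinate is nonzero on every nonzero vector in the kernel of $\mathrm E[X]$. Hence $\|\hat\alpha-\alpha\|$ is at most a constant times the sum of that coordinate's absolute error and the norm of (13). It follows that all of $\hat\alpha$ is consistent.

Now multiply (13) by a vector $l\ne0$ with $l'\mathrm E[X]=0$. This gives $\sqrt N\,l'(\bar X\alpha-\bar Y)=o_p(1)$. By the central limit theorem, the six moment functions must be linearly dependent almost surely.

They are not. All outcome patterns have positive probability, so it suffices to check independence within each cell of $(y_{t-3},y_{t-2})$. On the patterns $010$ and $101$, the functions $\iota$ and $\kappa^*$ take the values $(1,-uc)$ and $(1,-u)$ when $y_{t-2}=0$. The functions $\iota^*$ and $\kappa$ take the values $(1,-u)$ and $(1,-u/c)$ when $y_{t-2}=1$. Neither pair is proportional, because $c\ne1$.

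Thus $\hat\alpha_a$ and $\hat\alpha_b$ are both inconsistent, and so are the estimates of $\Delta TD_t$ and $\Delta TD_{t+1}$. ∎
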